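# Optimal Compactly Supported Perturbations of Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schaback bounded the smallest eigenvalue of a radial basis function matrix from below by $\psi(0)$, where $\psi$ is a positive definite function of small support that can be subtracted from the basis function $\phi$. He left the maximization of $\psi(0)$ open. We solve this problem for the powers $r^\beta$ and the thin–plate splines $r^\beta\log r$, in all dimensions $d$ if $\beta>1$, and for all $\beta>0$ if $d\le3$. For $\beta>1$ the solution is unique and is characterized by an alternation theorem. For the thin–plate spline in the plane we obtain it in closed form. As consequences, we get the exact solution for a range of Matérn functions and small supports, and the asymptotic optimum for basis functions whose Fourier transform is asymptotic to a power.

## §1. Introduction

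Let $\phi$ be a radial function that is conditionally positive definite of order $m$ on $\mathbb R^d$. For points $x_1,\dots,x_N$ with mutual distances at least $q$, let $\lambda$ be the smallest eigenvalue of the form $\sum\alpha_j\alpha_k\phi(\|x_j-x_k\|_2)$ on the vectors $\alpha$ that annihilate the polynomials of order $m$.

**Definition 1.** *A $q$–perturbation of $\phi$ is a continuous, radial, positive semidefinite function $\psi$ with support in $[0,q]$ such that $\phi-\psi$ is conditionally positive semidefinite of order $m$. The supremum of $\psi(0)$ over all $q$–perturbations is denoted by $M_\phi(q)$.*

The first lower bounds for $\lambda$ in terms of $q$ alone are due to Ball [2] and to Narcowich and Ward [11]; see [5] and [16] for later improvements. Schaback [13] observed that $\lambda\ge M_\phi(q)$. He deduced $\lambda\ge cq^\beta$ for functions of finite smoothness by scaling a Wendland function, and he posed the determination of the best $\psi$ as an open challenge.

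We use $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$ and write radial transforms as functions of $t=\|\xi\|_2$. All our basis functions have a generalized Fourier transform that is continuous for $t>0$. By [15, Chapters 6 and 8] and the Paley–Wiener theorem, the $q$–perturbations correspond to the even entire functions $\widehat\psi$ of exponential type at most $q$ with
$$0\le\widehat\psi(t)\le\widehat\phi(t)\qquad\text{for all }t>0.\tag1$$
For Gaussians and multiquadrics, $\widehat\phi$ decays exponentially. Then (1) makes $\psi$ analytic, so that $M_\phi(q)=0$. In particular, the extension to these functions suggested at the end of [13] is not possible with positive definite $\psi$.

The other globally supported examples in [13] are
$$\phi_\beta(r)=(-1)^{\lceil\beta/2\rceil}r^\beta\quad(\beta>0,\ \beta\notin2\mathbb N),\qquad \phi_\beta(r)=(-1)^{1+\beta/2}r^\beta\log r\quad(\beta\in2\mathbb N).$$
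Their transforms are $c_{d,\beta}\,t^{-2s}$, with $c_{d,\beta}>0$ and
$$s:=(d+\beta)/2 .$$
Integer values of $s$ give the polyharmonic splines.

Let $\mathcal A$ be the set of even entire functions $F$ of exponential type at most $1$ with $0\le F(t)\le t^{-2s}$ for $t>0$. We put
$$L(F):=\int_0^\infty F(t)\,t^{d-1}dt,\qquad L^*:=\sup_{F\in\mathcal A}L(F).$$
With $\kappa_d=(2\pi)^{-d}|S^{d-1}|$, the substitution $\widehat\psi(t)=c_{d,\beta}\,q^{2s}F(qt)$ gives
$$M_{\phi_\beta}(q)=\kappa_d\,c_{d,\beta}\,L^*q^\beta.\tag2$$

Without its left inequality, (1) leads to a Beurling–Selberg minorant problem. Radial problems of that kind were solved by Holt and Vaaler [7] and by Carneiro and Littmann [4]. This relaxation still yields eigenvalue bounds, and they are at least as large as ours. We therefore claim no new record for the constant in $\lambda\ge cq^\beta$. What is new is the solution of the two–sided problem (1). For $\beta>1$ its lower constraint turns out to be active at infinitely many points, so the one–sided theory does not apply.

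## §2. The Optimal Perturbation

To $F\in\mathcal A$ we associate
$$G(t):=t^{2s}F(t),\qquad \omega(t):=t^{1-2s}G'(t)=2sF(t)+tF'(t).$$
Thus $G$ is the rescaled ratio $\widehat\psi/\widehat\phi$, with values in $[0,1]$, and $\omega$ is even and entire. If $\beta>1$ and $b>0$ is a critical point of $G$, we define
$$I(b):=\int_0^\infty\frac{t^{-\beta}G'(t)}{1-t^2/b^2}\,dt .$$

**Theorem 2.** *Let $d\ge1$ and $\beta>1$. Then $L$ has exactly one maximizer in $\mathcal A$. A function $F\in\mathcal A$ is this maximizer if and only if the following hold.*

*(a) The complex zeros of $\omega$ are simple and form an infinite sequence $\pm t_k$ with $0<t_1<t_2<\cdots$, and $G(t_k)=1$ for odd $k$.*

*(b) For even $k$ we have $I(t_k)\ge0$ and $G(t_k)I(t_k)=0$.*

*(c) $y^{2s}e^{-y}\omega(iy)\to\infty$ as $y\to\infty$.*

*The maximizer satisfies $G(t_k)=0$ for all but finitely many even $k$. If $s$ is an integer, then*
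$$G(t)=\sin^2\int_0^t\frac{\tau^{s-1}\,r(\tau)}{2\sqrt{p(\tau)}}\,d\tau,\tag3$$
*where $r(\tau)=\prod(\tau^2-t_k^2)$ is taken over the exceptional even $k$, and $p$ is an even polynomial that is positive on $\mathbb R$.*

In many cases there are no exceptional indices. Then $\widehat\psi$ touches $\widehat\phi$ and $0$ alternately, like the oscillating polynomials of Karlin [8], and the dimension drops out.

**Theorem 3.** *Let $\beta>1$, and assume that*
$$d\le3\text{ and }s\in\mathbb N,\qquad\text{or}\qquad\beta^3\ge48\,s^2\log(3s).\tag4$$
*Then the maximizer has $G(t_k)=0$ for all even $k$, and $\inf_kI(t_k)>0$. It is the unique $F\in\mathcal A$ with the largest value $F(0)$, so it depends on $s$ only. We call it $F_s$. For $s=2$,*
$$F_2(t)=t^{-4}\cos^2\Big(\tfrac12\sqrt{t^2+\pi^2}\Big).\tag5$$

The second condition in (4) holds in every dimension for all large $\beta$. For large $d$ it holds whenever $\beta\ge d^{3/4}$. Cosines of square roots, as in (5), are familiar from other extremal problems for entire functions [1].

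**Corollary 4.** *For $\phi(r)=r^2\log r$ on $\mathbb R^2$, the unique optimal $q$–perturbation is given by*
$$\widehat\psi(t)=\frac{8\pi}{t^4}\cos^2\Big(\tfrac12\sqrt{q^2t^2+\pi^2}\Big),\qquad \psi(0)=\frac{q^2}{2\pi}\int_0^{2\pi}\frac{\sin u}{u}\,du=0.2257\ldots\,q^2.$$

For the maximizer we have $0<G<1$ almost everywhere. Hence $\psi$ is strictly positive definite and $\phi-\psi$ is strictly conditionally positive definite, as required in [13]. Exponents $\beta\le1$ are treated in §7, and other basis functions in §8.

## §3. Entire Functions

The standard facts used here are in [3] and [10]. Let $\mathcal B$ be the space of even entire functions $H$ of exponential type at most $1$ that are real on $\mathbb R$ and have finite norm $\|H\|=\sup_{t\ge0}(1+t)^{2s}|H(t)|$. The Phragmén–Lindelöf principle, applied to $(z+i)^{2s}H(z)e^{iz}$ in the upper half plane, gives
$$|H(z)|\le C\|H\|\,(1+|z|)^{-2s}e^{|\operatorname{Im}z|}.\tag6$$
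In the same way, $F\in\mathcal A$ implies $|G(z)|\le e^{|\operatorname{Im}z|}$ for $\operatorname{Re}z>0$.

Bernstein's inequality $\sup|H'|\le\sup|H|$ shows for $H\in\mathcal B$ that
$$|H(t)|\le t^{-2s}\text{ for all }t\ge\tfrac12\quad\Longrightarrow\quad\sup_{\mathbb R}|H|\le2^{2s+1}.\tag7$$
Therefore $\mathcal A$ is compact under locally uniform convergence. By dominated convergence, $L^*$ is attained.

We need two particular elements of $\mathcal B$. With $\nu=s-\frac12$, let
$$B_0(t)=\tfrac\pi4\,t^{1-2s}J_\nu(t/2)^2,\qquad B_1(t)=c\,t^{1-2s}\big(J_\nu(t/2)^2+J_{\nu+1}(t/2)^2\big).$$
On $[0,\infty)$ the function $B_1$ is positive and comparable to $(1+t)^{-2s}$. We choose $c>0$ so that $B_1\in\mathcal A$. In particular, $L^*>0$.

For $F\in\mathcal A$, Cauchy's estimate and (6) give $|\omega(z)|\le C(1+|z|)^{1-2s}e^{|\operatorname{Im}z|}$. For a zero $b>0$ of $\omega$, let $\omega_b(z)=\omega(z)/(1-z^2/b^2)$. Then $\omega_b\in\mathcal B$, and
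$$|\omega_b(z)|\le C(1+|z|)^{1-2s}e^{|\operatorname{Im}z|}\,\frac{1+b}{1+|z-b|}\qquad(\operatorname{Re}z\ge0)\tag8$$
with $C$ independent of $b$. This is immediate for $|z-b|\ge1$, and follows from Cauchy's estimate for $|z-b|<1$. The last fraction is at most $1+|z|$.

If $\beta>1$, we can split the integral at $b/2$ and $2b$ and get from (8)
$$L(\omega_b)=I(b),\qquad\sup_bL(|\omega_b|)<\infty.\tag9$$

Two more classical facts will be used.

**Interlacing.** Let $0<p_1<z_1<p_2<z_2<\cdots$ be finite or infinite, with $\sum p_k^{-2}<\infty$. Then
$$\frac{\prod(1-t^2/z_k^2)}{\prod(1-t^2/p_k^2)}=\gamma_0+\sum_{k\ge1}\frac{\gamma_k}{1-t^2/p_k^2},\qquad\gamma_k\ge0,\quad\sum_{k\ge0}\gamma_k=1.\tag{10}$$
For finite products this is the partial fraction decomposition. The infinite case is its limit, in which any mass escaping to $k=\infty$ is added to $\gamma_0$.

**Quotients.** Let $f$ and $g\not\equiv0$ be entire of exponential type and polynomially bounded on $\mathbb R$. If $f/g$ is entire and polynomially bounded on $i\mathbb R$, then it is a polynomial. Indeed, $f/g$ belongs to the Cartwright class, so the bound on $i\mathbb R$ forces minimal type, and the Phragmén–Lindelöf principle applies.

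## §4. Estimates at Critical Points

In this section $\beta>1$, and $F\in\mathcal A\setminus\{0\}$ need not be optimal. For a critical point $b>0$ of $G$, put
$$K(b):=\frac12\int_{\mathbb R}\frac{G(|t|)-G(b)}{(t-b)^2}\,dt .$$

**Lemma 5.** *If $b\ge3$, then $K(b)\le e$. If $s$ is an integer, then $K(b)\le\frac\pi4(1-G(b))$ for every critical point $b$.*

**Proof:** Cauchy's estimate on circles of radius $2$ gives $|G''(t)|\le e^2/2$ for $t>2$. For $b\ge3$ the numerator is therefore at most $\min(1,e^2(t-b)^2/4)$, and integration gives $K(b)\le e$.

If $s$ is an integer, the integrand $f$ is integrable and entire of type at most $1$. Poisson summation gives
$$\int_{\mathbb R} f=2\pi\sum_{n\in\mathbb Z}f\big(b+(2n+1)\pi\big)\le\frac\pi2\,(1-G(b)).\qquad\square$$

**Lemma 6.** *The numbers $I(b)$ have the following properties.*

*(i) If $G(b)=1$, then $I(b)>0$.*

*(ii) Along critical points $b\to\infty$ we have $\liminf I(b)\ge\beta L(F)>0$.*

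*(iii) If $\beta\ge2$, then $I(b)\ge\beta L(F)-b^{1-\beta}K(b)$. If $\beta=3$, then*
$$b^2I(b)=3L(F)\,b^2+\int_0^\infty G(t)t^{-2}dt-K(b).$$

*(iv) For fixed $s$, $F$ and $b$, the number $b^\beta I(b)$ increases with $\beta\in(1,2s)$.*

**Proof:** For $\gamma\ge0$, let
$$g_\gamma(x)=\frac{x^{-\gamma}-x}{1-x^2}=\frac{x^{-\gamma}-1}{1-x^2}+\frac1{1+x}.$$
The first summand is nonnegative and nonincreasing, because $y\mapsto y^{-\gamma/2}$ is convex and nonincreasing. So $g_\gamma$ decreases strictly to $0$.

With $x=t/b$ we write $x^{-\beta}/(1-x^2)=g_\beta(x)+x/(1-x^2)$ and integrate by parts. We use the primitive $G$ in the first term and $G-G(b)$ in the second. The boundary terms vanish, and
$$I(b)=\int_0^\infty G(t)\,b^{-\beta-1}|g_\beta'(t/b)|\,dt-b^{1-\beta}K(b).$$
If $G(b)=1$, then $K(b)\le0$, which proves (i). As $b\to\infty$, the integrand tends to $\beta G(t)t^{-\beta-1}=\beta F(t)t^{d-1}$. Thus (ii) follows from Fatou's lemma and Lemma 5. The identities $g_\beta=x^{-\beta}+g_{\beta-2}$ and $g_1=1/x$ give (iii).

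For $\beta'>\beta$, the function $(x^{-\beta'}-x^{-\beta})/(1-x^2)$ is the product of the positive decreasing functions $x^{-\beta}$ and $(x^{\beta-\beta'}-1)/(1-x^2)$. Its integral against $G'$ is therefore positive, which is (iv). $\square$

The next argument is familiar from the theory of incomplete polynomials [12].

**Lemma 7.** *We have $G(t)<1$ for $0<t<2s$.*

**Proof:** Slit the plane along the two real rays $|t|\ge2s$, and let $\rho(z)=\sqrt{4s^2-z^2}$ with positive real part. Then $\operatorname{Re}\rho\ge|\operatorname{Im}z|$, so $F(z)(2s+\rho)^{2s}e^{-\rho}$ is bounded by (6). On the slits its modulus is $G\le1$. Hence its modulus is at most $1$ everywhere. For $0<t<2s$ and $x=\rho(t)/(2s)$ this means
$$G(t)\le\Big(\frac{1-x}{1+x}\,e^{2x}\Big)^s<1.\qquad\square$$

## §5. Alternation

We now prove Theorem 2, so $\beta>1$ throughout. Necessity rests on a quadrature formula and sufficiency on an interpolation series.

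**Lemma 8.** *Let $F$ be a maximizer, and let $S_+=\{t>0:G(t)=1\}$ and $S_-=\{t\ge0:F(t)=0\}$. There are weights $\eta_t$, nonnegative on $S_+$ and nonpositive on $S_-$, such that*
$$L(H)=\sum_{t\in S_+\cup S_-}\eta_tH(t)\qquad\text{for all }H\in\mathcal B,\tag{11}$$
*with absolute convergence.*

**Proof:** The set $S=S_+\cup S_-$ is discrete by analyticity. First let $H\in\mathcal B$ satisfy $H/B_1\to0$ at infinity. Define $x_H\in c_0(S)$ by $x_H(t)=\pm H(t)/B_1(t)$ on $S_\pm$. Take any $\delta>\sup x_H^+$, and consider
$$F_\epsilon=F+\epsilon(H+\delta B_1-2\delta F).$$
For large $t$ we have $|H|\le\delta B_1$, so $0\le F_\epsilon\le t^{-2s}$ there whenever $0<2\epsilon\delta\le1$. The bracket is positive on $S_-$ and negative on $S_+$. By compactness, $F_\epsilon\in\mathcal A$ for small $\epsilon>0$. Optimality gives $L(H)\le2\delta L^*$, and hence
$$L(H)\le2L^*\sup x_H^+ .$$

Thus $L(H)$ depends only on $x_H$. By the Hahn–Banach theorem this functional extends to $c_0(S)$ with the same sublinear bound. The extension is given by a nonnegative summable sequence. This proves (11) for such $H$, with $\sum|\eta_t|B_1(t)<\infty$.

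For general $H\in\mathcal B$, apply the result to $H((1-\frac1n)t)\,\sin(t/n)/(t/n)$ and use dominated convergence. $\square$

**Proof of necessity in Theorem 2:** Let $F$ be a maximizer. Every point of $S$ is a zero of $\omega$. We regard $\omega$ as an entire function of $t^2$, of order at most $1/2$. It is nonzero and tends to $0$ on the real axis, so it has infinitely many zeros.

*Step 1: $\omega$ has no zero on the imaginary axis.* Suppose that $\omega(iy)=0$ with $y\ge0$, and put $H=\omega/(t^2+y^2)\in\mathcal B$. If $y>0$, then $H$ vanishes on $S$. If $y=0$, then $F(0)=0$, the function $H$ vanishes on $S\setminus\{0\}$, and $H(0)=(s+1)F''(0)\ge0$. In both cases (11) gives $L(H)\le0$. But integration by parts gives
$$L(H)=\int_0^\infty G'(t)\,\frac{t^{-\beta}}{t^2+y^2}\,dt>0 .$$
So there is no such zero, and in particular $\omega(0)>0$.

*Step 2: property (a).* Let $a_1<b_1<a_2<\cdots$ be the positive points where $\omega$ changes sign. The $a_j$ are the local maxima of $G$, so they include $S_+$. Put
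$$H_0(t)=\omega(t)\,\frac{\prod(1-t^2/a_j^2)}{\prod(1-t^2/b_j^2)},$$
where empty products equal $1$. This function is entire and nonnegative on $\mathbb R$. If we set aside the factor $1-t^2/a_1^2$, the quotient has the form (10). Thus (8) gives
$$|H_0(z)|\le C(1+|z|)^{4-2s}e^{|\operatorname{Im}z|}.$$

If (a) fails, one of the following cases occurs, and we choose a polynomial $Q$ accordingly.

- $\omega$ vanishes at a non–real value $\zeta$ of $t^2$. Take $Q=(t^2-\zeta)(t^2-\bar\zeta)$.
- $\omega$ has a multiple zero $a>0$. Take $Q=(t^2-a^2)^2$.
- $G(a_j)<1$ for some $j$. Take $Q=(t^2-a_j^2)^2$.

In each case $H=H_0/Q$ is a nonzero, nonnegative element of $\mathcal B$ that vanishes on $S_+$. Then (11) gives $L(H)\le0$, a contradiction.

*Step 3: property (b).* Write $\omega_k$ for $\omega_{t_k}$. This function vanishes at $t_j$ for $j\ne k$, and $\omega_k(t_k)$ has the sign $(-1)^{k-1}$. By (11) we have $I(t_k)=\eta_{t_k}\omega_k(t_k)$, where $\eta_t:=0$ for $t\notin S$. For even $k$ the point $t_k$ is a strict local minimum of $G$ and is not in $S_+$. This proves (b).

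*Step 4: property (c).* Apply (11) to the function
$$\big(B_0(t)\,\omega(iy)-B_0(iy)\,\omega(t)\big)\,w_y(t)\in\mathcal B,\qquad w_y(t):=\frac{y^2}{t^2+y^2}.$$
This gives
$$\omega(iy)\Big(L(w_yB_0)-\sum\eta_tw_y(t)B_0(t)\Big)=B_0(iy)\,L(w_y\omega).$$
As $y\to\infty$, the bracket tends to $L(B_0)-\sum\eta_tB_0(t)=0$, while $L(w_y\omega)\to L(\omega)=\beta L^*>0$. Hence $B_0(iy)/\omega(iy)\to0$. Since $\omega(iy)>0$ and $B_0(iy)\sim\frac14y^{-2s}e^y$, we get (c). $\square$

**Lemma 9.** *Let $F\in\mathcal A$ satisfy (a) and (c), and let $D\in\mathcal B$. Assume that $c_k:=D(t_k)/\omega_k(t_k)$ is nonnegative for all but finitely many $k$. Then $\sum|c_k|<\infty$, and*
$$D=\sum_kc_k\omega_k,\qquad L(D)=\sum_kc_kI(t_k).$$

**Proof:** We may add to $D$ a series $\sum\epsilon_k\omega_k$ with $\epsilon_k>0$ and $\sum\epsilon_k(1+\|\omega_k\|)<\infty$. So we can assume that all $c_k$ are positive. Then $D$ has a zero $z_k$ in each interval $(t_k,t_{k+1})$.

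Let $R$ be the quotient (10) with these $z_k$ and with $p_k=t_k$. By (8), the function
$$\omega R=\gamma_0\omega+\sum\gamma_k\omega_k$$
is entire of exponential type and polynomially bounded on $\mathbb R$. Its zeros are the $\pm z_k$, so $U=D/(\omega R)$ is even and entire.

From (6) and (c) we get $D(iy)/\omega(iy)\to0$. From (10) we get $R(iy)\ge(1+y^2/t_1^2)^{-1}$. Hence $U(iy)=o(y^2)$, and $U$ is a nonzero constant by the fact on quotients in §3. Letting $y\to\infty$ in $D(iy)/\omega(iy)=UR(iy)$ shows that $\gamma_0=0$.

Thus $D=\sum U\gamma_k\omega_k$, and evaluation at $t_k$ gives $U\gamma_k=c_k$. Termwise integration is allowed by (9). $\square$

**End of the proof of Theorem 2:** Let $F\in\mathcal A$ satisfy (a)–(c). By (b) and Lemma 6(ii), only finitely many even $k$ have $G(t_k)>0$.

Take any $\tilde F\in\mathcal A$ and put $D=F-\tilde F$. Then $c_k\ge0$ for odd $k$, and also for even $k$ with $G(t_k)=0$. At the remaining indices, $I(t_k)=0$. Lemma 9, Lemma 6(i) and (b) now give
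$$L(F)-L(\tilde F)=\sum c_kI(t_k)\ge0.$$
So $F$ is a maximizer.

Suppose that equality holds. By Lemma 6(i) and (ii), $c_k=0$ for all odd $k$ and for all large $k$. Thus $D/\omega$ is rational. For odd $k$, both $F$ and $\tilde F$ touch $t^{-2s}$ at $t_k$, so $D$ has a double zero there. Then $D/\omega$ has infinitely many zeros, and $D=0$. This proves uniqueness.

Finally, let $s$ be an integer. The function
$$p=\frac{G(1-G)\,r^2}{t^{2s}\omega^2}$$
is even, entire and positive on $\mathbb R$. By (6) and (c) it is polynomially bounded on $i\mathbb R$, so it is a polynomial. Now $(G')^2=t^{2s-2}r^2\,G(1-G)/p$. Integration gives (3) for small $t>0$, and analytic continuation gives it for all $t>0$. $\square$

## §6. Equioscillation

We first need a lower bound for $L^*$. The Weber–Schafheitlin integral [14, §13.41] gives
$$L(B_0)=\frac{\sqrt\pi}{2^{\beta+2}}\cdot\frac{\Gamma(\beta/2)\,\Gamma(s-\beta/2)}{\Gamma((\beta+1)/2)\,\Gamma(s+\beta/2)}.\tag{12}$$
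Let $\mu_s=\sup_{u>0}\frac\pi2uJ_\nu(u)^2$. Then $B_0/\mu_s\in\mathcal A$, so $L^*\ge L(B_0)/\mu_s$.

For $\nu\ge\frac12$ we have $|J_\nu|\le0.675\,\nu^{-1/3}$ by [9], and $J_\nu(u)^2\le\frac2\pi(u^2-\nu^2)^{-1/2}$ for $u>\nu$ by [14, §13.74]. Hence $y=\frac\pi2uJ_\nu(u)^2$ satisfies $y^2\le1+\nu^2y^2/u^2$, and
$$\mu_s\le\bar\mu_s:=(1+0.52\,\nu^{2/3})^{1/2}.\tag{13}$$
For $s=3$ we use the sharper value
$$\mu_3=\max_{u>0}\big((3/u^2-1)\sin u-3u^{-1}\cos u\big)^2<1.24 .$$
The successive extrema decrease in modulus by Sonin's theorem, and the first one, near $u=3.87$, gives about $1.234$.

**Proof of Theorem 3:** We show that the maximizer has $I(b)>0$ at every $b=t_k$ with $k$ even. Then (b) gives $G(b)=0$, and Lemma 6 gives $\inf_k I(t_k)>0$. Recall that $b>t_1\ge2s$ by Lemma 7.

*Case 1: $\beta^3\ge48s^2\log(3s)$.* Since $1<\beta<2s$, this forces $s>6$ and $\beta>2$. From $\Gamma'/\Gamma<\log$ we get
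$$\frac{\Gamma(s+\beta/2)}{\Gamma(s-\beta/2)}\le s^\beta\exp\int_0^{\beta/2}\log\Big(1-\frac{x^2}{s^2}\Big)dx\le s^\beta e^{-\beta^3/(24s^2)}\le\frac{s^{\beta-2}}9 .$$
Moreover, $\beta\,\Gamma(\beta/2)/\Gamma((\beta+1)/2)\ge\sqrt\pi$ and $\mu_s\le s$. So (12) yields
$$\beta L^*(2s)^{\beta-1}\ge9\pi/8>e,$$
and $I(b)>0$ follows from Lemmas 5 and 6(iii).

In the other cases $s$ is an integer, so $2G-1$ is entire of type at most $1$ and bounded by $1$ on $\mathbb R$. Bernstein's inequality in its sharp form [3] gives $(G')^2\le G(1-G)$. Since $G(t_1)=1$, it follows that
$$G(t)\ge\cos^2\frac{t-t_1}2\qquad\text{for }|t-t_1|\le\pi .\tag{14}$$
With $\delta=\min(b-t_1,\pi)$, Lemma 5 therefore gives $K(b)\le\frac\pi4\sin^2(\delta/2)$.

*Case 2: $d=3$ and $s\ge4$.* Here $\beta=2s-3\ge5$. Put
$$N_\beta=\beta L(B_0)(\beta+5)^{\beta-1}.$$
By (12) and (13), $N_5>1.41$ and $\bar\mu_4<1.49$. With $h=(\beta+7)/(\beta+5)$, formula (12) also gives
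$$\frac{N_{\beta+2}}{N_\beta}\ge\frac{(\beta+7)^2h^{\beta-1}}{4(\beta+1)(\beta+2)}\ge\frac{h^{\beta+4}}4\ge\frac{1.2^9}4>1.28 .$$
On the other hand, $\bar\mu_{s+1}/\bar\mu_s\le(9/7)^{1/3}<1.09$. Hence $\beta L^*(2s+2)^{\beta-1}>\pi/4$ for all $s\ge4$.

The function $(2s+\delta)^{\beta-1}/\delta^2$ decreases on $(0,2]$, and $b\ge2s+\delta$. Thus
$$\beta L^*b^{\beta-1}>\tfrac\pi4\min(1,\delta^2/4)\ge K(b),$$
and $I(b)>0$ by Lemma 6(iii).

*Case 3: $d=s=\beta=3$.* By (12), $3L^*\ge\pi/(280\mu_3)>0.009$. By (14) and Jensen's inequality, $\int_0^\infty G(t)t^{-2}dt\ge\pi/t_1^2$. The expression $0.009(t_1+\delta)^2+\pi/t_1^2$ increases with $t_1\ge6$. So Lemma 6(iii) gives
$$b^2I(b)\ge(0.411+0.108\,\delta+0.009\,\delta^2)-\tfrac\pi8(1-\cos\delta).$$
For $\delta\le\pi/2$ this is positive, because $\pi/8<0.411$. On $[\pi/2,\pi]$ the subtracted term is concave, and its tangent at $2.7$ shows that it is less than $0.3+0.168\,\delta$. The remaining difference $0.111-0.06\,\delta+0.009\,\delta^2$ has negative discriminant, so it is positive.

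*Case 4: $d\le2$ and $s\ge3$.* The class $\mathcal A$ and the conditions (a) and (c) depend only on $s$. By Lemma 6(iv), the maximizer for $d=3$ keeps $I(b)>0$ when $d$ is lowered. Its minima are zeros of $G$, so by Theorem 2 it remains the maximizer.

*Case 5: $d\le2$ and $s=2$.* Let $F$ be given by (5), and put $u=\sqrt{t^2+\pi^2}$. Then $G=(1+\cos u)/2$ is entire of type $1$ and is $O(t^4)$ at the origin. So $F\in\mathcal A$, and
$$\omega(t)=-\frac{\sin u}{2ut^2},\qquad t_k=\pi\sqrt{k(k+2)} .$$
This shows (a) and (c), and also $G(t_k)=0$ for even $k$. For $d=2$, integration by parts and partial fractions give
$$2L(F)=\int_0^\infty\frac{G'(t)}{t^2}\,dt=-\frac12\int_\pi^\infty\frac{\sin u}{u^2-\pi^2}\,du=\frac1{4\pi}\int_0^{2\pi}\frac{\sin u}u\,du>0.112.\tag{15}$$
For even $k$ we have $K(t_k)/t_k\le\pi/(4t_2)<0.089$, so $I(t_k)>0$ by Lemma 6(iii). Lemma 6(iv) gives the same for $d=1$. By Theorem 2, $F$ is the maximizer.

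In all five cases, Lemma 9 now applies to $D=F-\tilde F$ for any $\tilde F\in\mathcal A$, with all $c_k\ge0$. Hence $D(0)=\omega(0)\sum c_k$ is positive unless $D=0$. So $F$ is the unique maximizer of $F(0)$. $\square$

Corollary 4 follows from (2) and (15), since $\kappa_2=1/(2\pi)$ and $c_{2,2}=8\pi$.

## §7. Small Exponents

For $\beta\le1$ and $d\le3$ the situation is different, because the optimal one–sided minorant is already nonnegative. Its construction and optimality follow Carneiro and Littmann [4]. We only add the check of its sign.

Let $a_1<a_2<\cdots$ be the positive zeros of $J_{d/2-1}(t/2)$, and put $A(t)=\prod(1-t^2/a_k^2)$. Let $E_0$, $E_k$, $E_k'$ be independent exponential random variables of mean $1$, and put $T=\sum_{k\ge1}(E_k+E_k')/a_k^2$. Then
$$\mathbb ET=\frac1{4d},\qquad \mathbb Ee^{t^2T}=A(t)^{-2}\quad\text{for }\operatorname{Re}t^2<a_1^2 .$$

**Theorem 10.** *Let $d\le3$ and $0<\beta\le1$. Then a maximizer of $L$ in $\mathcal A$ is given by*
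$$G(t)=1-\frac{A(t)^2}{\Gamma(s)}\,\mathbb E\,(t^2T+E_0)^{s-1}.\tag{16}$$
*In particular, for $\phi(r)=-r$ on $\mathbb R^3$ we get $G(t)=1-(1+t^2/12)\big(\frac{\sin(t/2)}{t/2}\big)^2$.*

**Proof:** Consider the two expressions
$$\frac{A(t)^2}{\Gamma(s)}\,\mathbb E\int_0^Tx^{s-1}e^{t^2(T-x)}dx,\qquad (t^2)^{-s}-\frac{A(t)^2}{\Gamma(s)}\,\mathbb E\int_0^\infty(T+x)^{s-1}e^{-t^2x}dx .$$
The first is analytic for $\operatorname{Re}t^2<a_1^2$ and the second for $\operatorname{Re}t^2>0$, and they agree on the overlap. They define an even entire function $F$ with $|F|\le C(1+|A|^2)$, which therefore has type at most $1$. The second expression gives (16), so $G\le1$ with equality at all $a_k$. The first shows that $F\ge0$ on $[0,a_1]$.

Now let $t\ge a_1$ and $u=t/2$. If $d=1$, then $s\le1$, so $1-G\le A^2\le1$. If $d=2$ or $3$, then $1<s\le2$ and $\Gamma(s)>0.88$. Jensen's inequality gives
$$1-G\le A^2(1+u^2/d)^{(d-1)/2}/0.88 .$$
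For $d=2$ we have $A^2=J_0(u)^2\le2/(\pi u)$ and $u>2$. For $d=3$ we have $A^2\le u^{-2}$ and $u>3$. In both cases $1-G<1$. Thus $F\in\mathcal A$.

The Bessel quadrature formula [6] states that $L(H)=\sum w_kH(a_k)$, with fixed positive weights $w_k$, for all even entire $H$ of type at most $1$ with $L(|H|)<\infty$. Since $F$ takes the largest permitted value at every $a_k$, it is a maximizer. $\square$

## §8. Other Basis Functions

The solution for powers determines the best constant that the perturbation method can give as $q\to0$. For Matérn functions it even gives the exact optimum.

**Theorem 11.** *(i) Let $\widehat\phi$ be continuous and positive on $(0,\infty)$ and bounded away from zero near the origin. Assume that $t^{d+\beta}\widehat\phi(t)\to c_\infty\in(0,\infty)$ as $t\to\infty$, where $\beta>0$. Then*
$$\lim_{q\to0}q^{-\beta}M_\phi(q)=\kappa_d\,c_\infty L^* .$$

*(ii) Let $\widehat\phi(t)=(1+t^2)^{-s}$, where $\beta=2s-d>1$ and (4) holds. For all sufficiently small $q$, the unique optimal $q$–perturbation is given by*
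$$\widehat\psi(t)=q^{2s}F_s\big(q\sqrt{1+t^2}\big).$$

**Proof:** (i) Given $0<\epsilon<1$, choose $t_0$ such that $|t^{2s}\widehat\phi(t)/c_\infty-1|\le\epsilon$ for $t\ge t_0$. Let $F$ be a maximizer of $L$. The function $(1-\epsilon)c_\infty q^{2s}F(qt)$ satisfies (1) for $t\ge t_0$. It is $O(q^{2s})$ uniformly in $t$, so it satisfies (1) everywhere when $q$ is small.

Conversely, let $\psi$ be a $q$–perturbation, and put
$$\tilde F(t)=\frac{\widehat\psi(t/q)}{(1+\epsilon)c_\infty q^{2s}} .$$
Then $0\le\tilde F(t)\le t^{-2s}$ for $t\ge qt_0$. For small $q$, (7) shows that $\tilde F\in\mathcal A$. So $q^{-\beta}M_\phi(q)/(\kappa_dc_\infty L^*)$ lies between $1-\epsilon$ and $1+\epsilon$ for small $q$.

(ii) The stated function satisfies (1). Any $q$–perturbation has a transform of the form $q^{2s}\tilde F(q\sqrt{1+t^2})$, with $\tilde F\in\mathcal B$ and $0\le\tilde F(u)\le u^{-2s}$ for $u\ge q$. Its value at the origin is $\kappa_dq^\beta L_q(\tilde F)$, where
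$$L_q(H)=\int_q^\infty H(u)(u^2-q^2)^{d/2-1}u\,du .$$
For $q<2s$, Lemmas 7 and 9 give $F_s-\tilde F=\sum c_k\omega_k$ with all $c_k\ge0$.

As $q\to0$, the weight of $L_q$ tends to $u^{d-1}$ in $L_1(0,1)$, and it differs from $u^{d-1}$ by $O(q^2u^{d-3})$ for $u\ge1$. By (8), $|\omega_k(u)|\le C(1+u)^{2-2s}$ uniformly in $k$. Hence $L_q(\omega_k)\to I(t_k)$ uniformly in $k$, and $\sup_kL_q(|\omega_k|)<\infty$ by (9).

Since $\inf_kI(t_k)>0$, all $L_q(\omega_k)$ are positive for small $q$. Then
$$L_q(F_s)-L_q(\tilde F)=\sum c_kL_q(\omega_k)$$
is positive unless $\tilde F=F_s$. $\square$

Two cases from the list of examples in [13] remain open: the powers with $\beta\le1$ in dimensions $d\ge4$, and Wendland's function for $q<1$.
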